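# Phase Transitions in Categorical Variable Screenings under Arbitrary and Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study support recovery from chi-square statistics whose underlying Gaussian errors have an arbitrary covariance. The four phase transitions known under independence persist. Their boundaries are determined by one function, the profile of the errors, and the possible profiles are exactly the nondecreasing 1-Lipschitz functions on $[0,1]$ that vanish at zero. The independent boundaries all survive if and only if the largest error is asymptotically as large as under independence. This answers a conjecture of Gao.

We then determine what can be achieved with no information about the covariance. We construct procedures that use a single vector of statistics, control false discoveries in finite samples under every covariance, and attain three of the four boundaries for all profiles simultaneously. The fourth problem, family-wise error control with high average power, is the one posed in genome-wide association studies. There adaptation is impossible in general. We find the exact boundary for procedures that are valid under every covariance, and show that our procedure attains it.

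## 1. Introduction

A genome-wide association study (GWAS) computes a chi-square statistic at each of $p$ markers and reports the markers that appear to be associated with a trait. The statistics are computed on the same subjects, and linkage disequilibrium makes them dependent. Their natural large-sample model is

$$x(i)=|\mu(i)+Z(i)|^2,\qquad i=1,\dots,p. \tag{1.1}$$

Here $\mu(i)\in\mathbb R^\nu$, each $Z(i)$ is standard normal in $\mathbb R^\nu$, and the errors $Z(1),\dots,Z(p)$ are jointly Gaussian. Their covariance $\Sigma$ is otherwise arbitrary and may be singular. Thus $x(i)\sim\chi^2_\nu(\lambda(i))$ with $\lambda(i)=|\mu(i)|^2$. The goal is to recover the support $S=\{i:\lambda(i)\ne0\}$.

### 1.1 The boundaries under independence

Gao [7] studied (1.1) with independent errors and $p^{1-\beta}$ signals of size $2r\log p$. False discoveries and missed signals can each be counted family-wise or as a proportion, which gives four problems. For thresholding procedures, each has a phase transition in $r$. The exact, exact-approximate, approximate and approximate-exact problems have the respective boundaries

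$$\big(1+\sqrt{1-\beta}\big)^2,\qquad 1,\qquad \beta,\qquad \big(\sqrt\beta+\sqrt{1-\beta}\big)^2. \tag{1.2}$$

In the additive error model, Gao and Stoev [8] showed that the first boundary holds for a large class of dependent errors. It is conjectured in [7] that the other transitions also survive dependence that is sufficiently close to independence.

### 1.2 Unknown covariance

Strong dependence reduces the effective number of tests, so weaker signals should be recoverable. The usual way to obtain this gain is to calibrate the threshold with $\Sigma$, or with permutations of subject-level data [15]. An analyst who has only the test statistics can do neither.

This leads to two questions. What are the boundaries under an arbitrary covariance? And how much of the gain is available to a procedure that knows nothing about the covariance and must be valid under all of them?

### 1.3 Contributions

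First, we classify the phase diagrams under arbitrary dependence. One function gives all four boundaries (Theorem 3.4), and we determine which functions occur (Theorem 3.2). This yields a necessary and sufficient condition for (1.2) to hold (Corollary 3.5).

Second, we give a finite-sample bound on the number of false discoveries that is valid under every covariance and is computed from the histogram of the data (Proposition 4.1). It rests on a dimension-free inequality between Gaussian order statistics (Theorem 3.1).

Third, our main result (Theorem 4.2) determines the four boundaries when the covariance is unknown. Its lower bounds are not restricted to thresholding. Three boundaries are unchanged. The exact-approximate boundary is replaced by a new curve, given in (4.3).

Section 2 gives the set-up, and Sections 3 and 4 state the results. Section 5 discusses related work. Proofs are in Appendix A.

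## 2. Risks, procedures, and the dependence profile

The degrees of freedom $\nu$ are fixed and $p\to\infty$. We write

$$L=\log p,\qquad \ell=\sqrt{2L},\qquad y(i)=\sqrt{x(i)},\qquad [p]=\{1,\dots,p\}.$$

We abbreviate "with probability tending to one" to "whp".

### 2.1 Statistical risks

For an estimate $\widehat S$ of the support, let

$$\mathrm{FWER}=\mathbb P[\widehat S\not\subseteq S],\qquad \mathrm{FDR}=\mathbb E\frac{|\widehat S\setminus S|}{|\widehat S|\vee1},$$

$$\mathrm{FWNR}=\mathbb P[S\not\subseteq\widehat S],\qquad \mathrm{FNR}=\mathbb E\frac{|S\setminus\widehat S|}{|S|\vee1}.$$

Each of the four risks is the sum of a quantity from the first line and one from the second; they are named in the table of Section 3.2. A sequence of procedures *succeeds* if its risk tends to $0$. It *fails* if the lower limit of its risk is at least $1$.

For constants $\beta\in(0,1)$ and $0<\underline r\le\overline r\le\infty$, we parametrize the signals by

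$$|S|=p^{1-\beta+o(1)},\qquad 2\underline rL\le\lambda(i)\le2\overline rL\quad(i\in S). \tag{2.1}$$

A level $\alpha=\alpha_p$ *vanishes slowly* if $\alpha\to0$ and $\log(1/\alpha)=o(L)$.

### 2.2 Classes of procedures

A procedure is a possibly randomized function of $x$.

- It is a *thresholding* procedure if $\widehat S=\{i:x(i)\ge t(x)\}$.
- It is *symmetric* if permuting the coordinates of $x$ permutes its output accordingly, in distribution.
- It is *honest* for a given problem if the false discovery part of its risk (FWER or FDR) tends to zero uniformly over all $\mu$ and $\Sigma$ in (1.1).

### 2.3 The profile

For $T\subseteq[p]$, let $z_T(k)$ be the $k$th largest of the numbers $|Z(i)|$, $i\in T$. Set $z_T(k)=0$ if $k>|T|$, and put $a_T(k)=\mathbb Ez_T(k)$.

**Definition 2.1.** The errors have *profile* $v=m^2$ if

$$a_{[p]}(\lceil p^{1-b}\rceil)/\ell\to m(b)\qquad\text{for every } b\in[0,1].$$

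A sequence of supports as in (2.1) is then *regular* if

$$
\begin{aligned}
a_{S^c}(\lceil p^{1-b}\rceil)/\ell&\to m(b), && 0\le b\le1,\\
a_{S}(\lceil p^{1-\beta-b}\rceil)/\ell&\to m(b), && 0\le b\le1-\beta.
\end{aligned}\tag{2.2}
$$

In words, a fraction $p^{-b}$ of the errors exceed $m(b)\ell$. Regularity says that this holds among the nulls and among the signals separately. We will see that profiles always exist along subsequences, and that almost all supports are regular.

Independent errors have $v(b)=b$. Equicorrelated errors with correlation $\rho\ge0$ have $v(b)=(1-\rho)b$. If the errors form $p^\gamma$ independent, equally large blocks of identical coordinates, then $v(b)=\min\{b,\gamma\}$.

When $\nu\ge2$, the dependence may differ between directions of $\mathbb R^\nu$. We say that the signal directions are *generic* in either of two cases:

- $\nu=1$, with arbitrary fixed signs;
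- the vectors $\mu(i)/|\mu(i)|$ are drawn independently and uniformly, independently of $Z$, and risks are averaged over them.

This condition is used only in lower bounds involving FWNR.

## 3. Phase transitions under arbitrary dependence

### 3.1 The possible profiles

Dependence can bring Gaussian order statistics closer together. The first result says that it cannot spread them much further apart than independence does.

**Theorem 3.1.** *For every covariance, every $T\subseteq[p]$, and all integers $1\le j\le k$,*

$$a_T(j)\le\sqrt{a_T(k)^2+2\log(k/j)}+3\sqrt\nu+10. \tag{3.1}$$

*When $\nu=1$, the same holds with $|Z(i)|$ replaced by $\max\{Z(i),0\}$.*

Asymptotically, this is the only constraint beyond monotonicity and $v(0)=0$.

**Theorem 3.2.** *Every sequence of covariances has a subsequence with a profile. A function $v$ on $[0,1]$ is a profile if and only if $v(0)=0$ and*

$$0\le v(b)-v(b')\le b-b'\qquad\text{for all }0\le b'\le b\le1. \tag{3.2}$$

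**Lemma 3.3.** *Suppose the errors have a profile. If $S$ is a uniformly random set of size $\lfloor p^{1-\beta}\rfloor$, independent of the errors, then the limits (2.2) hold in probability.*

### 3.2 The four support recovery problems

For a profile $v=m^2$, define the following boundaries.

| Problem | Risk | Boundary |
|---|---|---|
| exact | FWER + FWNR | $g(\beta)=(m(1)+m(1-\beta))^2$ |
| exact-approximate | FWER + FNR | $\widetilde g(\beta)=m(1)^2$ |
| approximate | FDR + FNR | $h(\beta)=m(\beta)^2$ |
| approximate-exact | FDR + FWNR | $\widetilde h(\beta)=(m(\beta)+m(1-\beta))^2$ |

**Theorem 3.4.** *Consider (1.1) and (2.1) with profile $v$ and regular supports, and fix one of the four problems. In (b) and (c), assume generic directions if the risk involves FWNR.*

*(a) If $\underline r$ is above the boundary, some thresholding procedure succeeds.*

*(b) If $\overline r$ is below the boundary, every thresholding procedure fails. For the approximate-exact problem, we assume here that $v(\beta)>0$.*

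*(c) If $\overline r$ is below the boundary and the smallest eigenvalue of $\Sigma$ is at least $L^{-1/4}$, every symmetric procedure fails.*

Since $h=v$, the approximate boundary determines the other three, and Theorem 3.2 lists all possible diagrams. The ordering $\widetilde g<\widetilde h$ that holds under independence can be reversed. For example, $v(b)=\max\{b-1/2,0\}$ gives $\widetilde h(1/2)=0$ and $\widetilde g=1/2$.

**Remark.** Part (c) needs some nondegeneracy. Suppose the errors come in independent pairs of identical copies and the support is random. Then ties reveal almost all nulls, and the larger half of the untied statistics recovers $S$ approximately for every $\underline r>0$.

### 3.3 When the independent boundaries survive

Below, the correlation between two coordinates means the correlation between the first components of their errors.

**Corollary 3.5.** *The four boundaries equal (1.2) for all $\beta$ if and only if*

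$$\max_{i\le p}|Z(i)|^2/(2\log p)\to1\quad\text{in probability}. \tag{3.3}$$

*Condition (3.3) holds if, for every $\varepsilon>0$ and all large $p$, some $p^{1-\varepsilon}$ coordinates have pairwise correlations at most $\varepsilon$.*

*Suppose that, for every $\varepsilon>0$, each coordinate has correlation above $\varepsilon$ with at most $p^{o(1)}$ others, uniformly in the coordinate. Then (3.3) holds and every sequence of supports is regular.*

The last condition covers the local dependence that motivated the conjecture in [7], as well as the Gaussian arrays of [8].

## 4. Phase transitions under unknown dependence

### 4.1 A covariance-free bound on false discoveries

For $\alpha\in(0,1)$, set

$$\Delta=3\sqrt\nu+13+2\sqrt{2\log\big(2\log_2(2p)/\alpha\big)}. \tag{4.1}$$

If $\alpha$ vanishes slowly, then $\Delta=o(\ell)$. Let

$$W(u)=\#\{i:u-\Delta\le y(i)<u\}$$

be the number of observations in the window just below $u$. Define

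$$\widehat V(t)=\min_{u\in\mathbb N:\ \Delta<u\le t-\Delta}\ W(u)\exp\Big\{-\frac{(t-\Delta)^2-u^2}{2}\Big\}, \tag{4.2}$$

where an empty minimum is $+\infty$.

**Proposition 4.1.** *For every $p$, $\mu$ and $\Sigma$, with probability at least $1-\alpha$,*

$$\#\{i\notin S:y(i)\ge t\}\le\widehat V(t)\qquad\text{for all }t.$$

We define two *window procedures*. Both select $\{i:y(i)\ge\hat t\}$.

- In the *FWER version*, $\hat t$ is the smallest integer $t$ with $\widehat V(t)<1$.
- In the *FDR version*, $\hat t$ is the smallest integer $t$ with $\widehat V(t)\le\alpha\,\#\{i:y(i)\ge t\}$.

By Proposition 4.1, the first has $\mathrm{FWER}\le\alpha$ and the second has $\mathrm{FDR}\le2\alpha$. Both are therefore honest when $\alpha\to0$. Their only inputs are $x$, $\nu$ and $\alpha$.

### 4.2 The price of not knowing the covariance

Define

$$g^*(\beta)=\min_{\beta\le b\le1}\ \max\Big\{v(b)+1-b,\ \big(m(b)+m(b-\beta)\big)^2\Big\}. \tag{4.3}$$

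Using (3.2), and taking $b=\beta$ and $b=1$, we obtain

$$\widetilde g(\beta)\le g^*(\beta)\le\min\{v(\beta)+1-\beta,\ g(\beta)\}\le1. \tag{4.4}$$

Let $\mathcal M(v,\beta,r)$ be the set of sequences of models (1.1) with profile $v$, regular supports of sparsity $\beta$, and $\lambda(i)\ge2rL$ on $S$.

**Theorem 4.2.** *Fix a profile $v$, a sparsity $\beta\in(0,1)$, and $r>0$. Assign to the exact, exact-approximate, approximate and approximate-exact problems the respective boundaries*

$$g(\beta),\qquad g^*(\beta),\qquad h(\beta),\qquad\widetilde h(\beta).$$

*(a) If $r$ is above the boundary, the corresponding window procedure with slowly vanishing $\alpha$ succeeds on every sequence in $\mathcal M(v,\beta,r)$.*

*(b) If $r$ is below the boundary, every honest procedure fails on some sequence in $\mathcal M(v,\beta,r)$, even if it is designed with knowledge of $v$, $\beta$ and $r$. Honesty is needed only in the exact-approximate problem.*

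If the profile is known and validity under other profiles is not required, a fixed threshold attains $\widetilde g$. If $\Sigma$ is known, so does the $(1-\alpha)$ quantile of $\max_i|Z(i)|$, as in the method of Westfall and Young [15]. The difference $g^*-\widetilde g$ is thus the exact price of honesty.

Formula (4.3) has a simple meaning. A window near $m(b)\ell$ with about $p^{1-b}$ observations certifies that no null statistic $x(i)$ is much above $2(v(b)+1-b)L$. This is the first term. The second term is the signal size needed to keep the lower tail of the signals from crowding that window. When no window works, a block of independent nulls can be hidden under the histogram, and its largest members mix with the signals.

**Example 4.3.** Take equicorrelation $\rho=1/2$ and $\beta=1/2$. The two terms of (4.3) meet at $b=(13-\sqrt{44})/10$, so $g^*=(7+\sqrt{44})/20\approx0.68$. The exact-approximate problem requires $r>0.5$ for thresholding with known covariance, $r>g^*$ for honest procedures, and $r>1$ for Bonferroni's procedure.

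**Remark.** The classical procedures cannot adapt in this way. Whatever $\Sigma$ is, Bonferroni's procedure misses almost all signals when $\overline r<1$. Similarly, let $\overline r<q^2<\beta$. The Benjamini–Hochberg procedure can select a coordinate with $y(i)\le q\ell$ only by making at least $p^{1-q^2-o(1)}\gg|S|$ selections. It therefore fails below $\beta$, even when $h(\beta)$ is much smaller.

## 5. Discussions

Under independence, the approximate boundary in the additive model is due to Arias-Castro and Chen [2]. Abraham, Castillo and Roquain [1] found the sharp minimax risk there over all procedures. The chi-square results and the two asymmetric risks are from [7]. The closest work on thresholding under dependence is [8], which concerns exact recovery for errors that leave the boundary unchanged.

The closest antecedent of Theorem 3.1 is the work of Chatterjee, Dembo and Ding [4]. Their Theorem 1.1 implies an asymptotic form of the case $j=1$. Their Theorem 1.6 shows that a Gaussian field with the largest possible maximum has level sets of the same exponents as an independent field. This is the probabilistic content of the first assertion of Corollary 3.5. We borrow their device of mixing the field with an independent copy. Combining it with hypercontractivity gives all pairs of ranks and a constant additive error, which is what the finite-sample procedures need.

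Efron [5] observed that, under correlation, central histogram counts carry information about tail counts. Simultaneous bounds on false discoveries have a large literature; see [9, 3]. Meinshausen, Maathuis and Bühlmann [13] proved optimality of the Westfall–Young method under block and sparse dependence. Recent work on error control under an unknown Gaussian covariance includes [11, 14], which use the Gaussian correlation inequality. To our knowledge, adaptation to an arbitrary covariance from one vector of statistics, and the boundary $g^*$, are new.

Two limitations should be noted. First, a procedure that knows $\Sigma$ can use it to remove noise from individual coordinates, and may then go below our boundaries [10, 12]. Such a procedure is in general neither thresholding nor symmetric. Second, the gains proved here are asymptotic. The constant in (4.1) is too large for the window procedures to beat Bonferroni's at the dimensions of present studies. Finding the best constant in (3.1) is a natural next problem.

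## Appendix A. Proofs

We use Slepian's inequality and the following three classical facts; see [6]. Let $\omega,\omega''$ be independent standard Gaussian vectors.

- **Concentration.** If $f$ is 1-Lipschitz and $t\ge0$, then $\mathbb P[f(\omega)-\mathbb Ef(\omega)\ge t]\le e^{-t^2/2}$.
- **Hypercontractivity.** Let $\omega'=\rho\omega+\sqrt{1-\rho^2}\,\omega''$, and let $s,s'>0$ satisfy $ss'=\rho^2<1$. For Borel sets $A,B$,
$$\mathbb P[\omega\in A,\ \omega'\in B]\le\mathbb P(A)^{1/(1+s)}\,\mathbb P(B)^{1/(1+s')}.$$
- **Cameron–Martin formula.** Let $B$ be a Brownian motion on $[0,1]$, and let $f$ be Lipschitz with $f(0)=0$. The relative entropy between the laws of $B+f$ and $B$ is $\frac12\int_0^1 (f')^2$.

We can write each $Z(i)$ as a linear function of $\omega$ with operator norm one. Hence every $z_T(k)$ is 1-Lipschitz in $\omega$. In particular, $a_T(k)/\ell$ converges to a constant if and only if $z_T(k)/\ell$ converges to it in probability.

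### A.1 Proof of Theorem 3.1

Drop the subscript $T$, and put $u=a(j)-2$ and $w=a(k)+2$. If $u\le w+2\sqrt\nu$, there is nothing to prove. Otherwise let $\rho=(w+2\sqrt\nu)/u\in(0,1)$ and define $\omega'$ as above. Breaking ties by index, set

$$A_i=\{z(j)\ge u\text{ and } |Z(i)| \text{ is among the } j \text{ largest}\},$$

$$B_i=\{|Z(i)|\ge w>z(k)\}.$$

Then $\sum_i1_{A_i}=j\,1\{z(j)\ge u\}$ and $\sum_i1_{B_i}\le k$.

Suppose $\omega\in A_i$ and $|Z(i)(\omega'')|\le2\sqrt\nu$. Then $|Z(i)(\omega')|\ge\rho u-2\sqrt\nu=w$, so $\omega'\in B_i$ unless $z(k)(\omega')\ge w$. The condition on $\omega''$ is independent of $\omega$ and has probability at least $3/4$. Concentration therefore gives

$$\sum_i\mathbb P[\omega\in A_i,\ \omega'\in B_i]\ge j\big(\tfrac34(1-e^{-2})-e^{-2}\big)\ge j/2. \tag{A.1}$$

Let $\zeta=u-\sqrt\nu>0$, so that $\mathbb P(A_i)\le e^{-\zeta^2/2}$. Choose

$$s=\frac2\zeta,\qquad s'=\frac{\rho^2\zeta}2,\qquad K=4^{-(1+s')}\exp\frac{(1-\rho^2)\zeta^2}{2(1+s)}.$$

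If $\mathbb P(B_i)\le K\,\mathbb P(A_i)$, hypercontractivity bounds the $i$th term of (A.1) by

$$\mathbb P(A_i)\Big(K\,\mathbb P(A_i)^{(1-\rho^2)/(1+s)}\Big)^{1/(1+s')}\le\mathbb P(A_i)/4.$$

Otherwise that term is at most $\mathbb P(A_i)\le\mathbb P(B_i)/K$. Summing gives $j/2\le j/4+k/K$, that is, $k/j\ge K/4$. Since $1/(1+s)\ge1-s$,

$$2\log(k/j)\ge(1-\rho^2)\zeta^2-2\zeta-(4+\zeta)\log4\ge(\zeta-2)^2-(\rho\zeta)^2-10.$$

Now $\rho\zeta\le\rho u=a(k)+2+2\sqrt\nu$, and so

$$\zeta\le\sqrt{a(k)^2+2\log(k/j)}+2\sqrt\nu+4+\sqrt{10}.$$

As $a(j)=\zeta+\sqrt\nu+2$, this proves (3.1).

For positive parts, $\omega\in A_i$ means $Z(i)(\omega)\ge u$, and the same condition on $\omega''$ gives $Z(i)(\omega')\ge w$. The rest is unchanged. ∎

### A.2 Proof of Proposition 4.1

**Lemma A.1.** *Fix $T\subseteq[p]$ and let $N(t)=\#\{i\in T:|Z(i)|\ge t\}$. With probability at least $1-\alpha$, for all $u>\Delta$ and $t\ge u+\Delta$,*

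$$N(u-\Delta)-N(u)\ge N(t)\exp\frac{(t-\Delta)^2-u^2}{2}.$$

*When $\nu=1$, the same holds for positive parts.*

*Proof.* Let $\tau=\sqrt{2\log(2\log_2(2p)/\alpha)}$. By concentration, with probability at least $1-\alpha$ we have $|z_T(k)-a_T(k)|\le\tau$ whenever $k$ is a power of two. Work on this event.

Given $j\le k$, round $j$ down and $2k$ up to powers of two. Their ratio is at most $8k/j$. Applying (3.1) to them, and using $\sqrt{2\log8}<3$, gives

$$z_T(j)\le\sqrt{z_T(2k)^2+2\log(k/j)}+\Delta. \tag{A.2}$$

We may assume $N(t)\ge1$. Take $k=N(u)$, so that $z_T(k)\ge u>z_T(2k)$.

With $j=k$, (A.2) gives $z_T(2k)\ge u-\Delta>0$. Hence $N(u-\Delta)-N(u)\ge N(u)$. With $j=N(t)$, it gives $(t-\Delta)^2\le u^2+2\log(N(u)/N(t))$. These two inequalities prove the lemma. ∎

Proposition 4.1 follows by taking $T=S^c$, since $W(u)$ is at least the number of nulls in the window. ∎

### A.3 Proofs of Theorem 3.2, Lemma 3.3 and Corollary 3.5

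For $\gamma\in(0,1]$, put $J=\lfloor\sqrt L\rfloor$ and $G(\gamma)=\{\gamma j/J:0\le j<J\}$. A *cluster* is, for now, a set of coordinates that share one error.

**Lemma A.2.** *Let $\nu=1$, and let $v$ satisfy $v(0)=0$ and (3.2). Suppose $T$ consists of the following.*

- *For each $b\in G(\gamma)$, a family of between $p^{v(b)}$ and $4p^{v(b)}$ independent clusters. Each has size $p^{\gamma-b+o(1)}$, with a uniform $o(1)$.*
- *One further cluster of any size.*

*Then $z_T(\lceil p^{\gamma-b}\rceil)/\ell\to\sqrt{v(b)}$ in probability for each $b\in[0,\gamma]$.*

*Proof.* The lower bound is trivial for $b=0$. For $b>0$, fix $b'<b$ and take grid points tending to $b'$. Each cluster in the corresponding family has more than $\lceil p^{\gamma-b}\rceil$ members, and the largest error in the family is at least $(\sqrt{v(b')}-o_{\mathbb P}(1))\ell$. Let $b'\uparrow b$.

For the upper bound, fix $q>v(b)$. The families with $v(b')\le(q+v(b))/2$ have $o(p^q)$ clusters in total. Whp none of these exceeds $\sqrt q\,\ell$ in absolute value, and neither does the further cluster.

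Every other family has $b'>b$, and hence $v(b')-b'\le v(b)-b$. The expected number of coordinates in these families that exceed $\sqrt q\,\ell$ is at most $p^{\gamma-b+v(b)-q+o(1)}=o(p^{\gamma-b})$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 3.2.* The functions $b\mapsto a_{[p]}(\lceil p^{1-b}\rceil)/\ell$ are nondecreasing. They are uniformly bounded, by (3.1) and $a_{[p]}(p)\le\sqrt\nu$. Helly's selection theorem gives a pointwise convergent subsequence. The same two inequalities show that every profile satisfies $v(0)=0$ and (3.2).

Conversely, let $v$ have these properties. For each $b\in G(1)$ take $\lceil p^{v(b)}\rceil$ independent clusters of size $\lfloor p^{1-b}/L^2\rfloor$. As $v(b)\le b$, this uses at most $2Jp/L^2<p$ coordinates. Put the rest in one cluster and apply Lemma A.2. For $\nu>1$, append one common independent $N(0,I_{\nu-1})$ vector to all the errors. ∎

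*Proof of Lemma 3.3.* Given the errors, the number of signals among the $K$ largest is hypergeometric. Its mean is $(1+o(1))Kp^{-\beta}$ and its variance is at most its mean.

Let $k=\lceil p^{1-\beta-b}\rceil$ and $b'<b<b''$. Chebyshev's and Markov's inequalities give, whp,

$$z_{[p]}(\lceil p^{1-b'}\rceil)\le z_S(k)\le z_{[p]}(\lceil p^{1-b''}\rceil).$$

For $b=0$ only the upper bound is needed. Likewise, for $k=\lceil p^{1-b}\rceil$, whp $z_{[p]}(2k)\le z_{S^c}(k)\le z_{[p]}(k)$.

Since $m$ is continuous, these order statistics have the required limits in probability. Concentration, conditional on $S$, transfers the limits to $a_S$ and $a_{S^c}$. ∎

*Proof of Corollary 3.5.* Let $|T|=p^{\gamma+o(1)}$ and suppose $a_T(1)/\ell\to\sqrt\gamma$. Put $k=\lceil p^{\gamma-b}\rceil$. Applying (3.1) to the ranks $(1,k)$ and $(k,k\vee|T|)$ gives $a_T(k)/\ell\to\sqrt b$.

With $T=[p]$, this shows that (3.3) implies $v(b)=b$, and hence (1.2). Conversely, $\widetilde g=1$ is equivalent to (3.3).

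If $T$ contains $p^{\gamma-\varepsilon}$ coordinates with pairwise correlations at most $\varepsilon$, Slepian's inequality gives $\liminf a_T(1)/\ell\ge\sqrt{(1-\varepsilon)(\gamma-\varepsilon)}$. This proves the second assertion. Under the last hypothesis, greedy selection finds such a subset in every $T$. We may then apply the first paragraph to $[p]$, $S$ and $S^c$. ∎

### A.4 Proofs of the sufficient conditions

*Proof of Theorem 4.2(a).* Fix $q'>0$ and let $t=\lceil q'\ell\rceil$. We use two facts about the signals.

- If $q'<\sqrt r$, Markov's inequality shows that the fraction of signals with $y(i)<t$ tends to zero in probability.
- If $q'<\sqrt r-m(1-\beta)$, regularity shows that whp no signal has $y(i)<t$.

False discoveries are controlled by Proposition 4.1. It therefore suffices to find $q'$ in the relevant range such that $t$ satisfies the stopping rule whp, since then $\hat t\le t$. For $0<q<q'$ and $u=\lceil q\ell\rceil$, we have

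$$\widehat V(t)\le W(u)\,p^{-(q'^2-q^2)+o(1)}. \tag{A.3}$$

*Exact problem.* Choose $m(1)<q<q'<\sqrt r-m(1-\beta)$. Whp all nulls lie below the window and all signals above it. Thus $\widehat V(t)=0$.

*Approximate and approximate-exact problems.* Choose $m(\beta)<q<q'$, with $q'<\sqrt r$ in the first problem and $q'<\sqrt r-m(1-\beta)$ in the second. Whp $W(u)\le\lceil p^{1-\beta}\rceil+|S|$, and at least $|S|/2$ observations exceed $t$. Since $\alpha=p^{-o(1)}$, the FDR rule holds at $t$ by (A.3).

*Exact-approximate problem.* Let $b$ attain the minimum in (4.3). As $r>g^*(\beta)$, we can choose $q>m(b)$ and $q'$ with

$$q+m(b-\beta)<\sqrt r,\qquad q^2+1-b<q'^2<r.$$

A null in the window has $|Z(i)|\ge(q-o(1))\ell$. A signal in the window has $|Z(i)|\ge(\sqrt r-q-o(1))\ell$. Apply (2.2) at $b$ for the nulls and at $b-\beta$ for the signals. Whp there are fewer than $\lceil p^{1-b}\rceil$ of each kind, and (A.3) gives $\widehat V(t)<1$. ∎

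*Proof of Theorem 3.4(a).* Three of the problems are covered by the preceding proof. For the exact-approximate problem, threshold $y$ at $q\ell$, where $m(1)<q<\sqrt{\underline r}$. ∎

### A.5 Proofs of the necessary conditions in Theorem 3.4

In this subsection $\Delta$ is given by (4.1) with $\alpha=1/L$. Thus $\Delta\to\infty$ and $\Delta=O(\sqrt{\log L})$.

Let $b=1$ if the risk involves FWER, and $b=\beta$ if it involves FDR. Let $b'=1-\beta$ for FWNR, and $b'=0$ for FNR. The hypothesis is $\sqrt{\overline r}<m(b)+m(b')$.

Choose $q\ge0$ with $q>\sqrt{\overline r}-m(b')$. If $m(b)>0$, take $q<m(b)$. If $m(b)=0$, take $q=0$; this case is excluded in part (b). Put $t^*=q\ell+3\Delta$.

**Lemma A.3.** *In the FNR case, the fraction of signals with $y(i)\le t^*$ tends to one in probability. In the FWNR case, whp at least one signal has $y(i)\le t^*$.*

*Proof.* If $q>\sqrt{\overline r}$, both statements follow from Markov's inequality. Otherwise we are in the FWNR case, and $d:=m(1-\beta)>0$. Choose $\varepsilon\in(0,d)$ with $\sqrt{\overline r}-d+\varepsilon<q$.

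Split $S$ into $O(\sqrt L)$ classes according to the integer part of $|\mu(i)|$. By concentration, $a_S(1)$ exceeds the largest expected class maximum by at most $O(\sqrt{\log L})$. So some class $T$, with integer part $c$, has $a_T(1)\ge(d-o(1))\ell$.

Let $u$ be the point of $[2\Delta,(d-\varepsilon)\ell]$ nearest to $c$. Apply Lemma A.1 with $t=(d-\varepsilon/2)\ell$, noting that $N(t)\ge1$ whp. For some $\delta>0$, whp at least $p^\delta$ indices in $T$ have $|Z(i)|\in[u-\Delta,u)$. By the choice of $u$, each of them satisfies

$$\big||\mu(i)|-|Z(i)|\big|\le q\ell+2\Delta.$$

Suppose the directions are random, and condition on $Z$. Each of these indices has its direction within distance $1/L$ of $-Z(i)/|Z(i)|$ with probability at least $L^{-\nu}$, independently. Whp this happens for one of them, and then $y(i)\le t^*$.

For $\nu=1$ with fixed signs $\sigma_i$, use $\max\{-\sigma_iZ(i),0\}$ in place of $|Z(i)|$. By symmetry and concentration, its expected maximum over $T$ is at least $a_T(1)-O(1)$. The same argument then finds errors in the window that already point against the signal. ∎

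*Proof of Theorem 3.4(b).* Here $q<m(b)$. If $b=1$, whp some null has $y(i)\ge t^*$. If $b=\beta$, choose $b''<\beta$ with $m(b'')>q$. Whp at least $p^{1-b''}\gg|S|$ nulls have $y(i)\ge t^*$.

So any threshold on $y$ that is at most $t^*$ has false discovery loss $1-o_{\mathbb P}(1)$. By Lemma A.3, any larger threshold has non-discovery loss $1-o_{\mathbb P}(1)$. These bounds hold simultaneously for all thresholds, so they cover data-dependent ones. ∎

*Proof of Theorem 3.4(c).* Put $\kappa=L^{-1/4}$ and write $Z=Z'+\sqrt\kappa\,\xi$, where $\xi$ is standard Gaussian and independent of $Z'$. Let $\mathcal F$ be generated by $Z'$ and the signal directions. Set $c_i=\mu(i)+Z'(i)$. Whp $\max_i|c_i|=O(\sqrt L)$, and we work on this event.

Given $\mathcal F$, the $y(i)$ are independent. The density of $y(i)$ with respect to $y^{\nu-1}dy$ is proportional to

$$\int_{|e|=1}\exp\{-|ye-c_i|^2/(2\kappa)\}\,de.$$

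For $y=O(\sqrt L)$, its logarithmic derivative is at most $(y+|c_i|)/\kappa=O(L^{3/4})$ in absolute value.

Cover $[0,t^*]$ by consecutive *cells* of length $1/L$. The *reference law* on a cell is $y^{\nu-1}dy$, normalized. Given $\mathcal F$ and the cell of $y(i)$, the law of $y(i)$ is a mixture that puts weight $1-O(L^{-1/4})$ on the reference law. We use the same weight for all $i$, and call $i$ *plain* if $y(i)$ is drawn from this component.

*Step 1: every cell contains many plain nulls.* Consider the windows $[(j-1)\Delta,j\Delta)$, $j\ge1$, that meet $[0,t^*]$. Whp the first contains at least $p/2$ nulls.

If $q<m(b)$, apply Lemma A.1 to $S^c$ with $t=q'\ell$, where $q<q'<m(b)$. Since $N(t)\ge p^{1-b}$ whp, each of the other windows contains at least $p^{1-b+3\delta}$ nulls, for some $\delta>0$. If $q=0$, every cell is within $O(\Delta)$ of the first window. In both cases, for small $\delta$, whp every cell is within $O(\Delta)$ of a window with at least $p^{1-b+3\delta}$ nulls.

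By Markov's inequality and a union bound, whp the conditional expectation given $\mathcal F$ of each such count is at least $p^{1-b+2\delta}$. Over a distance $O(\Delta)$, the densities change by a factor $\exp O(\Delta L^{3/4})=p^{o(1)}$. The measures of cells and windows under $y^{\nu-1}dy$ differ by a factor $L^{O(1)}$.

So every cell has a conditional expected number of plain nulls of at least $p^{1-b+2\delta-o(1)}$. There are $L^{O(1)}$ cells. By Chebyshev's inequality, whp each contains at least $p^{1-b+\delta}$ plain nulls.

*Step 2: plain coordinates cannot be told apart.* Condition on the following:

- $\mathcal F$, the cell of each coordinate, and the set of plain coordinates;
- the values of all other coordinates;
- the unordered set of plain values in each cell.

Within each cell, the plain values are then assigned to the plain coordinates uniformly at random.

The values are almost surely distinct, so a symmetric procedure can be viewed as selecting values from the unordered sample. Condition also on its randomization. In each cell it then selects a uniformly random subset of the plain coordinates, forming a fixed fraction of them.

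Suppose this fraction is at least $p^{-\delta/2}$ in some cell. The number of plain nulls selected there is hypergeometric with mean at least $p^{1-b+\delta/2}$, and whp it exceeds half its mean. The false discovery loss then tends to one.

Otherwise, each plain signal is selected with probability at most $p^{-\delta/2}$. A signal with $y(i)\le t^*$ is plain with probability $1-o(1)$. By Lemma A.3, the non-discovery loss tends to one. ∎

### A.6 Proof of Theorem 4.2(b)

Consider first the three problems other than exact-approximate recovery. Theorem 3.2 and Lemma 3.3 provide errors with profile $v$ and a regular sequence of supports. Replace $Z$ by $\sqrt{1-\kappa}\,Z+\sqrt\kappa\,\xi$, with $\kappa=L^{-1/4}$ and $\xi$ an independent standard Gaussian vector. This changes all order statistics by $o_{\mathbb P}(\ell)$, so the profile and regularity are preserved. Take signals of size $2rL$ with generic directions.

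Any procedure becomes symmetric if we apply it to a random permutation of the data and then undo the permutation. The symmetrized procedure fails by Theorem 3.4(c). Its risk is an average of the risks of the original procedure over permutations and directions. Hence the original procedure fails on some sequence in $\mathcal M(v,\beta,r)$.

It remains to treat the exact-approximate problem with $r<g^*(\beta)$. We take $\nu=1$ and even reveal the signed values $X(i)=\mu(i)+Z(i)$. The case $\nu>1$ follows by appending a common independent $N(0,I_{\nu-1})$ vector to all observations. Choose

$$r<r_0<r_1<r_2<r_3<g^*(\beta),\qquad r_3-r<1-\beta.$$

By (4.4), $r_3<1$. We will hide about $p^{r_3}$ independent nulls in a random model with profile $v$.

**Step 1: there is room at every level.** We claim that, for some $\delta>0$, every $u\in[0,\sqrt{r_0}]$ satisfies one of the following.

(i) For some $b\in[0,1]$, we have $1-b\ge r_3-u^2+\delta$ and $m(b)\ge u+\delta$.

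(ii) For some $b\in[0,1-\beta]$, we have $1-\beta-b\ge r_3-u^2+\delta$ and $m(b)\ge\sqrt{r_1}-u+\delta$.

Fix $u$ and put $b_0=1-r_3+u^2\in(0,1)$. If $m(b_0)>u$, then (i) holds for some $\delta>0$, with $b$ slightly below $b_0$.

Otherwise $v(b_0)+1-b_0\le r_3<g^*(\beta)$. Since $v(b)+1-b$ is nonincreasing, (4.4) forces $b_0>\beta$. Definition (4.3) then gives $m(b_0)+m(b_0-\beta)>\sqrt{r_1}$. So (ii) holds for some $\delta>0$, with $b$ slightly below $b_0-\beta$.

In either case the same $b$ works in a neighbourhood of $u$, with $\delta$ halved. Compactness proves the claim. We decrease $\delta$ so that also $1-\beta\ge r_3-r+\delta$.

**Step 2: two random models.** We now let the members of a cluster have nearly equal errors. Each cluster $k$ has a mean $\mu_k$, a mass $M_k$, and a standard normal centre $C_k$. There are three kinds.

- *Null clusters.* For each $b\in G(1)$, a family of $\lceil p^{v(b)}\rceil$ clusters with mean $0$ and mass $p^{1-b}/L^2$.
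- *Main signal clusters.* For each $b\in G(1-\beta)$ and each sign, a family of $\lceil p^{v(b)}\rceil$ clusters with mean $\pm\sqrt{r_1}\,\ell$ and mass $p^{1-\beta-b}/L^2$.
- *Auxiliary signal clusters.* One cluster of mass $p^{1-\beta}/L^{10}$ for each mean in $L^{-5}\mathbb Z$ whose absolute value lies in $[\sqrt r\,\ell,3\ell]$.

The auxiliary clusters share one centre $C_*$. Otherwise the centres are independent. Let $U$ be another independent standard normal variable, and let $B_k$ be independent Brownian motions on $[0,1]$, independent of all these variables.

Given the $B_k$, the members of cluster $k$ are the points of an independent Poisson process on $[0,1]$ with intensity

$$M_k\,\pi\big(1+B_k(t)/L\big),$$

where $\pi$ is the projection onto $[1/2,3/2]$. With $\eta=L^{-2}$, the member at $t$ has the value

$$\psi_k(t)=\mu_k+\sqrt{1-\eta^2t^2}\;C_k+\eta t\,U. \tag{A.4}$$

The total mass is $o(p)$. Fill the remaining coordinates with nulls equal to $C_*$, and permute all coordinates uniformly at random. Call this random model $P$.

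The random model $Q$ is built in the same way, except that before filling we add a Poisson number, with mean $p^{r_3}$, of nulls with independent errors. Their values form a Poisson process with intensity

$$H(x)=p^{r_3}(2\pi)^{-1/2}e^{-x^2/2}.$$

In both models, more than $p$ coordinates are generated with vanishing probability. On that event we use any fixed model.

Call the Brownian motions, the Poisson points, the number of added nulls and the permutation the *design*. It is independent of the Gaussian variables that make up the errors. Given the design, both $P$ and $Q$ are instances of (1.1).

Every mass exceeds any fixed power of $L$. So whp every cluster has between $M_k/4$ and $2M_k$ members; call such designs *good*. The errors in (A.4) differ from their centres by $o_{\mathbb P}(1)$, uniformly. Lemma A.2, with $\gamma=1$ for the nulls and $\gamma=1-\beta$ for the signals, shows that every sequence of good designs for $P$ satisfies (2.2). The whole array has profile $v$, because

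$$z_{S^c}(k)\le z_{[p]}(k)\le\max\{z_{S^c}(\lceil k/2\rceil),\ z_S(\lceil k/2\rceil)\}.$$

Also, $p^{1-\beta}/(4L^2)\le|S|\le p^{1-\beta}$, and the auxiliary signals are a vanishing fraction of $S$. Thus every sequence of good designs for $P$ belongs to $\mathcal M(v,\beta,r)$.

**Step 3: the data have asymptotically the same law under $P$ and $Q$.** Whp the centres and $U$ satisfy the following.

- $\max_k|C_k|\le2\ell$, $\ |C_*|\le L^{1/4}$, and $1/L\le|U|\le L$.
- In every null or main family with $m(b)\ge\delta/2$, each interval of length $L^{-5}$ inside $\{|x|\le(m(b)-\delta/4)\ell\}$ contains a centre.

For the second statement, use a grid of $L^{O(1)}$ intervals of half that length. The expected number of centres in each is at least $p^{\delta^2/16-o(1)}$, and a union bound applies.

Fix such values of the centres and of $U$. Then $\psi_k'$ has the sign of $U$, and

$$L^{-3}/2\le|\psi_k'|\le1,\qquad|\psi_k''|\le1. \tag{A.5}$$

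So the range of $\psi_k$ is an interval of length at least $L^{-3}/2$, starting at $\mu_k+C_k$ and extending in the direction of $U$.

For $x_j=jL^{-4}\in[-2\ell,2\ell]$, let $\chi_j$ be the tent function of height one and half-width $L^{-4}$ centred at $x_j$. Put $u_j=|x_j|/\ell$. For each $j$ there is a cluster $k(j)$ whose range contains the support of $\chi_j$, and whose mass satisfies

$$M_{k(j)}\ge p^{r_3-u_j^2+\delta/2}. \tag{A.6}$$

Indeed, if $u_j>\sqrt{r_0}$, an auxiliary cluster works. Otherwise apply Step 1 to $u_j$ and round $b$ down to the grid, which changes $m(b)$ by $o(1)$. In case (i) use the corresponding null family. In case (ii) use the corresponding main family with the sign of $x_j$. The centres of that family are $L^{-5}$-dense near the required location.

Define

$$f_k(t)=\frac L{M_k}\sum_{j:\,k(j)=k}(\chi_jH)(\psi_k(t))\,|\psi_k'(t)|.$$

Each $f_k$ vanishes at $0$, and only $L^{O(1)}$ of them are nonzero. On the support of $\chi_j$, both $H$ and $|H'|$ are at most $p^{r_3-u_j^2}L^{O(1)}$. By (A.5) and (A.6), each $f_k$ has Lipschitz constant at most $p^{-\delta/2}L^{O(1)}$. Therefore

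$$\sum_k\int_0^1(f_k')^2\to0.$$

By the Cameron–Martin formula and Pinsker's inequality, the laws of $(B_k+f_k)_k$ and $(B_k)_k$ are at total variation distance $o(1)$.

Given $B=(B_k)$, the values of the cluster members form a Poisson process on $\mathbb R$. Call its intensity $\Lambda[B]$. Whp $\max_k\sup_t|B_k(t)|\le L/3$, so the projection $\pi$ has no effect for either $B$ or $B+f$. On this event, a change of variables gives

$$\Lambda[B+f]=\Lambda[B]+H\sum_j\chi_j.$$

Moreover $0\le\sum_j\chi_j\le1$, with $\sum_j\chi_j=1$ on $|x|\le2\ell-1$. Hence $\int H\,(1-\sum_j\chi_j)\to0$.

It follows that the mixed Poisson processes with intensities $\Lambda[B]+H$, $\Lambda[B+f]$ and $\Lambda[B]$ have laws within $o(1)$ of one another in total variation. The first is the process under $Q$, and the last is the process under $P$. Filling and permuting are the same operation in both models. So the total variation distance between the laws of $X$ under $P$ and $Q$ tends to zero.

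**Step 4: an honest procedure has no power.** Let $E$ be the event that the procedure selects at least $p^{1-\beta}/L^3$ coordinates with $|X(i)|\le\sqrt{r_2}\,\ell$.

Under $Q$, condition on $B$, the centres and $U$, with the latter two as in Step 3. Apart from the filling, the signal values and the null values form independent Poisson processes. By (A.5), the signal intensity $\Lambda_1$ is at most $p^{1-\beta}L^2$. The null intensity is at least $H$, and $H\ge p^{r_3-r_2}/3$ on $|x|\le\sqrt{r_2}\,\ell$.

Condition further on the data and on the procedure's randomization. By the marking property of Poisson processes, the points are signals independently of one another. A point at $x$ is a signal with probability at most $\Lambda_1(x)/(\Lambda_1(x)+H(x))$, and the filling coordinates are all nulls. On $E$, the conditional probability of making no false discovery is thus at most

$$\Big(1+\frac{p^{r_3-r_2}}{3p^{1-\beta}L^2}\Big)^{-p^{1-\beta}/L^3}\to0.$$

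Since $Q$ is a mixture of instances of (1.1), honesty gives $Q(E)\to0$. By Step 3, $P(E)\to0$.

Under $P$, whp there are at least $p^{1-\beta}/(4L^2)$ signals. All but a vanishing fraction of them have mean $\pm\sqrt{r_1}\,\ell$ and satisfy $|X(i)|\le\sqrt{r_2}\,\ell$. Outside $E$, the procedure selects a vanishing fraction of these. Its FNR, averaged over designs, therefore tends to one.

Designs are good whp, so the FNR tends to one along some sequence of good designs. That sequence belongs to $\mathcal M(v,\beta,r)$, and the proof is complete. ∎
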